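# A splitting method for separable convex programming with distance-adaptive proximal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting method of He, Tao and Yuan for convex programs with $m$ separable blocks uses a proximal parameter proportional to $m$, and this factor enters its $O(1/t)$ rate. We keep its subproblems and multiplier updates, add no correction step, and redistribute the parameter according to the distances travelled by the blocks. Assuming a saddle point and constraint matrices of full column rank, we prove that the iterates converge. After $O(\log m)$ initial iterations, an ergodic $O(1/t)$ estimate holds in which $m\sum_iR_i^2$ is replaced, up to an absolute constant, by $\min\{m\sum_iR_i^2,(\log m)^2(\sum_iR_i)^2\}$. Here $R_i$ is the unknown initial distance of block $i$ from a solution. If the total distance and a multiplier are bounded by one, a suitable penalty gives the error $O((\log m)/t)$. The worst-case error is $\Omega(\sqrt m/t)$ for every scalar penalty and all proximal parameters fixed in advance in the convergent range.

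*Keywords:* convex programming; separable structure; operator splitting methods; adaptive parameters; convergence rate.

## 1. Introduction

This paper concerns the problem

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\qquad m\ge3. \tag{1.1}$$

The functions $\theta_i:\Re^{n_i}\to\Re$ are convex, the sets $\mathcal X_i$ are nonempty, closed and convex, and $A_i\in\Re^{l\times n_i}$. We assume throughout that every $A_i$ has full column rank and that the Lagrangian has a saddle point.

The direct extension of the alternating direction method of multipliers (ADMM) to (1.1) can diverge (Chen *et al.*, 2016). He, Tao & Yuan (2015) found a convergent substitute with equally simple subproblems and no correction step. For a positive definite penalty matrix $H$, their method is the case $\mu_i^k\equiv\mu$ of

$$x_1^{k+1}=\operatorname*{argmin}_{x_1\in\mathcal X_1}\Big\{\theta_1(x_1)-(\lambda^k)^{\rm T}A_1x_1+\tfrac12\Big\|A_1x_1+\sum_{i=2}^mA_ix_i^k-b\Big\|_H^2\Big\},\tag{1.2a}$$

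$$\tilde\lambda^k=\lambda^k-H\Big(A_1x_1^{k+1}+\sum_{i=2}^mA_ix_i^k-b\Big),\tag{1.2b}$$

$$x_i^{k+1}=\operatorname*{argmin}_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\tilde\lambda^k)^{\rm T}A_ix_i+\tfrac{\mu_i^k}2\|A_i(x_i-x_i^k)\|_H^2\Big\},\quad i\ge2,\tag{1.2c}$$

$$\lambda^{k+1}=\lambda^k-H(Ax^{k+1}-b).\tag{1.2d}$$

Write $N=m-1$. For $\mu>N$ they proved convergence, and they bounded the gap between the average of $t$ iterates and a point $(x,\lambda)$ by

$$\frac1{2t}\Big(N\sum_{i=2}^mR_i^2+\|\lambda-\lambda^0\|_{H^{-1}}^2\Big),\qquad R_i=\sqrt{\mu/N}\,\|A_i(x_i-x_i^0)\|_H.\tag{1.3}$$

Later work has lowered the admissible parameter by constant factors. The exact range is $\mu>3N/4$; see He & Yuan (2017) for $m=3$, and He, Ma & Yuan (2020) and Ma *et al.* (2023) for the underlying theory of indefinite proximal terms. Changing the extrapolation in the equivalent primal–dual method brings the factor down to $1/2$ (Banert *et al.*, 2023; Upadhyaya, 2026). In each case the parameter remains proportional to $m$.

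Block-dependent parameters, as in Deng *et al.* (2017), can remove this factor in principle. With the same harmonic mean $\mu$, the choice $\mu_i\propto1/R_i$ replaces $N\sum_iR_i^2$ in (1.3) by $(\sum_iR_i)^2$. This is up to $N$ times smaller, for example when a solution is group sparse or a warm start is wrong in only a few blocks. However, the choice requires the distances to a solution.

Our purpose is to obtain nearly the same gain without this information. We compute $\mu_i^k$ from the past iterates and prove the following.

* For every base parameter $\mu>N$, the iterates converge to a saddle point (Theorem 5.2).
* If the first $\lceil\log_2(2N)\rceil$ iterates are left out of the average, an $O(1/t)$ estimate holds with $N\sum_iR_i^2$ replaced, up to an absolute constant, by a quantity $\Phi^2$ evaluated at $x$ and at a solution (Theorem 6.2). It satisfies
$$\Phi^2\le\min\Big\{7N\sum_iR_i^2,\ \log_2^2(6N)\Big(\sum_iR_i\Big)^2\Big\}.\tag{1.4}$$
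* When the total initial distance and a multiplier are bounded by one, a suitable scalar penalty gives the error $O((\log m)/t)$. With prescribed parameters in the convergent range, the worst-case error is $\Omega(\sqrt m/t)$ for every scalar penalty (Theorem 7.1).

The gain is in the order of dependence on $m$; our numerical constants are large. Also, the comparison is with parameters that are valid for arbitrary matrices. If the ranges of the $A_i$ are nearly orthogonal, a smaller constant parameter is admissible and may be preferable.

Several ideas are borrowed. Step sizes proportional to the largest distance travelled come from the stochastic gradient method DoG of Ivgi *et al.* (2023). Competing with the best diagonal metric in hindsight is the aim of Duchi *et al.* (2011), and logarithmic overheads for unknown distances are familiar from online learning (Streeter & McMahan, 2012). Non-Euclidean primal–dual methods attain $(\log m)(\sum_iR_i)^2$, one logarithm less than (1.4), but they need nonquadratic proximal terms in place of (1.2c) (Nesterov & Nemirovski, 2013; Chambolle & Pock, 2016). To our knowledge, a bound of the type (1.4) is new for methods that solve just one subproblem (1.2c) per block and iteration.

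Section 2 fixes the notation and Section 3 states the method. Section 4 contains the basic inequalities. Convergence and rates are proved in Sections 5 and 6. Section 7 gives the lower bound, and Section 8 concludes.

## 2. Preliminaries

### 2.1 *Variational characterization*

Let $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\Re^l$. The set $\mathcal W^*$ of saddle points consists of all $w^*=(x^*,\lambda^*)\in\mathcal W$ such that

$$Ax^*=b,\qquad\theta_i(x_i)-\theta_i(x_i^*)\ge(\lambda^*)^{\rm T}A_i(x_i-x_i^*)\quad\forall x_i\in\mathcal X_i,\ 1\le i\le m.\tag{2.1}$$

The gap estimated in (1.3) is

$$\mathcal G(w',w)=\theta(x')-\theta(x)-\lambda^{\rm T}(Ax'-b)+(\lambda')^{\rm T}(Ax-b).$$

It is convex in $w'$, and $\mathcal G(w',w^*)\ge0$ for $w'\in\mathcal W$ and $w^*\in\mathcal W^*$.

### 2.2 *Some notations*

Fix $\mu>N$ and put $\gamma=\sqrt{N/\mu}\in(0,1)$. Unless stated otherwise, the index $i$ runs over $2,\dots,m$. The symbol $\Delta$ denotes the forward difference in $k$. Given the initial point, define

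$$u_i(x)=\gamma^{-1}H^{1/2}A_i(x_i-x_i^0),\qquad R_i=\|u_i(x)\|,\qquad R=\sum_iR_i,$$

$$\Phi(x)=\sum_iR_i\log_2\frac{6NR_i}{R}.$$

Terms with $R_i=0$ are zero.

**Lemma 2.1** We have $\Phi(x)\ge R$, and (1.4) holds. If $\alpha_i>0$ and $\sum_i\alpha_i\le3N$, then

$$\sum_iR_i\log_2\alpha_i\le\Phi(x)-R.\tag{2.2}$$

*Proof.* We may assume $R>0$. Jensen's inequality gives $\sum_iR_i\log_2(\alpha_i/R_i)\le R\log_2(3N/R)$, which is (2.2). Taking $\alpha_i=1$ gives $\Phi(x)\ge R$. Since $R_i\le R$, we have $\Phi(x)\le R\log_2(6N)$. Finally, $\log_2s\le1.07\sqrt s$ for $s>0$, so the Cauchy–Schwarz inequality yields

$$\Phi(x)\le1.07\sqrt{6N/R}\,\sum_iR_i^{3/2}\le\Big(7N\sum_iR_i^2\Big)^{1/2}.\qquad\square$$

## 3. The new method

Write $u_i^k=u_i(x^k)$.

**Algorithm: splitting with distance-adaptive parameters**

**Step 0.** Choose $H\succ0$, $\mu>N$, $\lambda^0\in\Re^l$ and $x_i^0\in\mathcal X_i$ for $i\ge2$. For $k=0,1,\dots$, perform Steps 1–4.

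**Step 1.** Compute $x_1^{k+1}$ and $\tilde\lambda^k$ by (1.2a) and (1.2b).

**Step 2.** Put $\rho_i^k=\max_{0\le j\le k}\|u_i^j\|$, and let $D_k$ solve

$$D=\sum_i\max\{\rho_i^k,\,D/(2N)\}.\tag{3.1}$$

Set

$$r_i^k=\max\{\rho_i^k,\,D_k/(2N)\},\qquad\nu_i^k=D_k/r_i^k,\qquad\mu_i^k=(\mu/N)\,\nu_i^k,\tag{3.2}$$

with $\nu_i^k=N$ if $D_k=0$.

**Step 3.** Compute $x_2^{k+1},\dots,x_m^{k+1}$ in parallel by (1.2c).

**Step 4.** Compute $\lambda^{k+1}$ by (1.2d).

**Remark 3.1** The right-hand side of (3.1) is $\frac12$-Lipschitz in $D$ and nondecreasing in each $\rho_i^k$. Hence (3.1) has a unique solution, which can be found by sorting. The sequences $D_k$ and $r_i^k$ start at zero and are nondecreasing. For every $k$,

$$\sum_ir_i^k=D_k=\nu_i^kr_i^k,\qquad\sum_i\frac1{\nu_i^k}=1,\qquad1\le\nu_i^k\le2N,\qquad\|u_i^k\|\le\rho_i^k\le r_i^k.\tag{3.3}$$

In particular, for any vectors $c_i$,

$$\Big(\sum_i\|c_i\|\Big)^2\le\sum_i\nu_i^k\|c_i\|^2.\tag{3.4}$$

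**Remark 3.2** The harmonic mean of the $\mu_i^k$ is always $\mu$. If all blocks have travelled equally far, the iteration is that of He, Tao & Yuan (2015). If only one block has moved, its parameter is less than $2\mu/N$.

## 4. Some properties

Let $\tilde w^k=(x^{k+1},\tilde\lambda^k)$ and

$$d_i^k=\Delta u_i^k,\qquad s^k=\gamma\sum_id_i^k,\qquad a_k=\sum_i\nu_i^k\|u_i^k\|^2,$$

$$e_k=\|\lambda^k-\tilde\lambda^k\|_{H^{-1}}^2+(1-\gamma^2)\sum_i\nu_i^k\|d_i^k\|^2.$$

For a comparison point $w=(x,\lambda)\in\mathcal W$, write $u_i=u_i(x)$ and

$$z^k=H^{-1/2}(\lambda-\lambda^k),\qquad y^k=H^{-1/2}(\lambda-\tilde\lambda^k),$$

$$\psi_i^k=\tfrac12\|u_i^k-u_i\|^2-\tfrac12R_i^2=\tfrac12\|u_i^k\|^2-\langle u_i^k,u_i\rangle.$$

The multiplier updates give

$$\Delta z^k=H^{1/2}(Ax^{k+1}-b),\qquad z^{k+1}-y^k=s^k.\tag{4.1}$$

The first lemma is the basic estimate of He, Tao & Yuan (2015), written for block-dependent parameters.

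**Lemma 4.1** For every $w\in\mathcal W$,

$$\theta_1(x_1^{k+1})-\theta_1(x_1)-(\tilde\lambda^k)^{\rm T}A_1(x_1^{k+1}-x_1)\le0,\tag{4.2}$$

$$\begin{aligned}\theta_i(x_i^{k+1})-\theta_i(x_i)-(\tilde\lambda^k)^{\rm T}A_i(x_i^{k+1}-x_i)&\le\nu_i^k\langle d_i^k,u_i-u_i^{k+1}\rangle\\&=\nu_i^k\big(\psi_i^k-\psi_i^{k+1}-\tfrac12\|d_i^k\|^2\big),\end{aligned}\tag{4.3}$$

$$\mathcal G(\tilde w^k,w)+\tfrac12e_k\le\sum_i\nu_i^k(\psi_i^k-\psi_i^{k+1})+\tfrac12\|z^k\|^2-\tfrac12\|z^{k+1}\|^2.\tag{4.4}$$

*Proof.* Inequalities (4.2) and (4.3) are the optimality conditions of (1.2a) and (1.2c). Their left-hand sides add up to $\mathcal G(\tilde w^k,w)+\langle y^k,\Delta z^k\rangle$. By (4.1),

$$2\langle y^k,\Delta z^k\rangle=\|z^{k+1}\|^2-\|z^k\|^2+\|y^k-z^k\|^2-\|s^k\|^2.\tag{4.5}$$

Since $\|s^k\|^2\le\gamma^2\sum_i\nu_i^k\|d_i^k\|^2$ by (3.4), we obtain (4.4). □

**Lemma 4.2** If $w=w^*\in\mathcal W^*$, then

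$$\gamma\langle y^k,u_i^{k+1}-u_i\rangle+\tfrac12\nu_i^k\|d_i^k\|^2\le\nu_i^k(\psi_i^k-\psi_i^{k+1}),\tag{4.6}$$

$$\tfrac12\|z^{k+1}\|^2-\tfrac12\|z^k\|^2\le\gamma\sum_i\langle y^k,u_i^{k+1}-u_i\rangle+\tfrac12\|s^k\|^2,\tag{4.7}$$

$$\|y^k\|\le\|z^k\|+\sqrt{a_k}+R.\tag{4.8}$$

*Proof.* Combining (2.1) with (4.3) gives (4.6). Combining it with (4.2) gives $\langle y^k,c\rangle\le0$, where $c=H^{1/2}A_1(x_1^{k+1}-x_1^*)$. Moreover,

$$\Delta z^k=c+\gamma\sum_i(u_i^{k+1}-u_i),\qquad y^k=z^k+c+\gamma\sum_i(u_i^k-u_i).$$

Take inner products with $y^k$. The first identity and (4.5) give (4.7). The second identity and (3.4) give (4.8). □

It remains to control the changes of the parameters. The next three lemmas use only the rule in Step 2.

**Lemma 4.3** If $B>0$ and $B\ge2D_t$, then

$$\sum_{k<t}\sum_iR_i\min\{\nu_i^k\Delta\rho_i^k,\,B\}\le B(\Phi(x)-R).\tag{4.9}$$

*Proof.* Put $\alpha_i^k=1+4N\rho_i^k/B$. For $k\le t$ we have

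$$1/\nu_i^k\ge\max\{2\rho_i^k/B,\,1/(2N)\}\ge\alpha_i^k/(4N).$$

Hence $\nu_i^k\Delta\rho_i^k\le B(\alpha_i^{k+1}/\alpha_i^k-1)$. Since $\min\{s,1\}\le\log_2(1+s)$ for $s\ge0$, and $\alpha_i^0=1$, the left-hand side of (4.9) is at most $B\sum_iR_i\log_2\alpha_i^t$. Finally, $\sum_i\alpha_i^t\le N+4ND_t/B\le3N$, so (2.2) applies. □

A radius $r_i^k$ may grow by a large factor in a single iteration. To handle this we use truncated weights, which occur only in the analysis. For $B>0$ let

$$h_i^k=\min\{\nu_i^k\Delta r_i^k,\,B\},\qquad\hat\nu_i^k=\frac{D_k+h_i^k}{r_i^{k+1}},\qquad\zeta_k=\sum_i(\hat\nu_i^k-\nu_i^{k+1})\|u_i^{k+1}\|^2,$$

with $\hat\nu_i^k=N$ if $D_{k+1}=0$. Since $\nu_i^kr_i^{k+1}=D_k+\nu_i^k\Delta r_i^k$, we have $0\le\hat\nu_i^k\le\nu_i^k$.

**Lemma 4.4** Let $B>0$ and $B\ge2D_{k+1}$.

(a) If $\hat\nu_i^k<\nu_i^k$, then $\|u_i^{k+1}\|=\rho_i^{k+1}$ and $\nu_i^k\Delta\rho_i^k>B$.

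(b) We have $|\hat\nu_i^k-\nu_i^{k+1}|\,\|u_i^{k+1}\|\le\Delta D_k+\min\{\nu_i^k\Delta\rho_i^k,B\}$.

(c) We have $\zeta_k\ge0$. If $D_{k+1}>0$, then also

$$\zeta_k\ge\Delta D_k\Big(\frac{D_k+D_{k+1}}4-\frac{a_{k+1}}{D_{k+1}}\Big).$$

*Proof.* The case $D_{k+1}=0$ is trivial, so let $D_{k+1}>0$. Put $O=\{i:\|u_i^{k+1}\|=r_i^{k+1}\}$.

If $i\in O$, then $r_i^{k+1}=\rho_i^{k+1}$, so $\Delta r_i^k\le\Delta\rho_i^k$. If $i\notin O$, then $r_i^{k+1}=\max\{\rho_i^k,D_{k+1}/(2N)\}$, so

$$\Delta r_i^k\le\frac{\Delta D_k}{2N},\qquad\nu_i^k\Delta r_i^k\le\Delta D_k\le B\qquad(i\notin O).\tag{4.10}$$

This proves (a). It also proves (b), because $(\hat\nu_i^k-\nu_i^{k+1})r_i^{k+1}=h_i^k-\Delta D_k$.

For (c), let $S$ be any set of indices and put $\delta=\sum_{i\in S}\Delta r_i^k$. We claim that

$$\sum_{i\in S}h_i^kr_i^{k+1}\ge D_k\delta+\delta^2.\tag{4.11}$$

If $h_i^k<B$, then

$$h_i^kr_i^{k+1}=D_k\Delta r_i^k+\nu_i^k(\Delta r_i^k)^2\ge(D_k+2\delta)\Delta r_i^k-\delta^2/\nu_i^k.$$

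If $h_i^k=B$, the same lower bound holds because $B\ge2D_{k+1}\ge D_k+2\delta$. Summing over $S$ and using (3.3) proves (4.11).

Now write

$$\zeta_k=\sum_i(h_i^k-\Delta D_k)\frac{\|u_i^{k+1}\|^2}{r_i^{k+1}}.$$

By (4.10), the coefficients with $i\notin O$ are nonpositive. Thus $\zeta_k\ge\sum_ih_i^kr_i^{k+1}-D_{k+1}\Delta D_k$, which is nonnegative by (4.11) applied to all indices. The same formula gives

$$\zeta_k\ge\sum_{i\in O}h_i^kr_i^{k+1}-\Delta D_k\frac{a_{k+1}}{D_{k+1}}.$$

By (4.10), $\sum_{i\in O}\Delta r_i^k\ge\Delta D_k/2$. Applying (4.11) with $S=O$ completes the proof. □

**Lemma 4.5** If $0\le j\le t$, $B>0$ and $B\ge2D_t$, then

$$\sum_{k=j}^{t-1}\sum_i(\nu_i^k\psi_i^k-\hat\nu_i^k\psi_i^{k+1})\le\frac12\Big(a_j-a_t-\sum_{k=j}^{t-1}\zeta_k\Big)+B\Phi(x).$$

*Proof.* The contribution of block $i$ to the left-hand side is

$$\nu_i^j\psi_i^j-\nu_i^t\psi_i^t-\sum_{k=j}^{t-1}(\hat\nu_i^k-\nu_i^{k+1})\psi_i^{k+1}.$$

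Insert $\psi_i^k=\frac12\|u_i^k\|^2-\langle u_i^k,u_i\rangle$. Summed over $i$, the quadratic terms give the first term on the right-hand side. By (3.3) and Lemma 4.4(b), the linear terms of block $i$ are at most

$$R_i\Big(D_j+D_t+(D_t-D_j)+\sum_{k<t}\min\{\nu_i^k\Delta\rho_i^k,B\}\Big).$$

By (4.9), their sum is at most $2D_tR+B(\Phi(x)-R)\le B\Phi(x)$. □

## 5. Convergence

Fix any $w^*\in\mathcal W^*$ and put

$$M=\|\lambda^0-\lambda^*\|_{H^{-1}}+48\,\Phi(x^*).\tag{5.1}$$

The main difficulty is to bound $D_k$. Different blocks may attain their largest distances at different times, so a bound on each iterate would control $D_k$ only up to a power of $m$. Lemma 4.4(c) avoids this loss.

**Theorem 5.1** For every $k\ge0$,

$$a_k+\|\lambda^k-\lambda^*\|_{H^{-1}}^2\le M^2,\qquad D_k\le4M,\qquad\|\tilde\lambda^k-\lambda^*\|_{H^{-1}}\le2M.\tag{5.2}$$

*Proof.* Take $w=w^*$, and write $\Phi=\Phi(x^*)$ and $T_k=a_k+\|z^k\|^2$. Fix $t\ge1$ and set

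$$B=\max\Big\{2D_t,\ 16R,\ 8\max_{k\le t}\sqrt{T_k}\Big\}.$$

If $B=0$, the first two bounds are trivial for $k\le t$, so let $B>0$. For $k<t$, (4.8) and (3.4) give

$$\|y^k\|\le\sqrt{2T_k}+R\le B/4,\qquad\|s^k\|\le\sqrt{a_k}+\sqrt{a_{k+1}}\le B/4.$$

We first derive a one-step inequality with the truncated weights. Let

$$J_k=\{i:\hat\nu_i^k<\nu_i^k\text{ and }\psi_i^{k+1}<0\}.$$

For $i\notin J_k$, the right-hand side of (4.6) is at most $\nu_i^k\psi_i^k-\hat\nu_i^k\psi_i^{k+1}$. For $i\in J_k$, we have $\|u_i^{k+1}-u_i\|<R_i$, and Lemma 4.4(a) gives $\|u_i^k\|\le\|u_i^{k+1}\|<2R_i$. For these indices, therefore,

$$\|d_i^k\|\le4R_i,\qquad\gamma\langle y^k,u_i^{k+1}-u_i\rangle\le\tfrac14BR_i,\qquad\nu_i^k\psi_i^k-\hat\nu_i^k\psi_i^{k+1}\ge-D_kR_i\ge-\tfrac12BR_i.$$

Convexity of the squared norm and (3.4) also give

$$\tfrac12\|s^k\|^2\le\tfrac12\Big\|\gamma\sum_{i\notin J_k}d_i^k\Big\|^2+\|s^k\|\sum_{i\in J_k}\|d_i^k\|\le\tfrac12\sum_{i\notin J_k}\nu_i^k\|d_i^k\|^2+B\sum_{i\in J_k}R_i.$$

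Substituting these estimates in (4.7), we obtain

$$\tfrac12\|z^{k+1}\|^2-\tfrac12\|z^k\|^2\le\sum_i(\nu_i^k\psi_i^k-\hat\nu_i^k\psi_i^{k+1})+2B\sum_{i\in J_k}R_i.$$

By Lemma 4.4(a) and (4.9), $\sum_{k<t}\sum_{i\in J_k}R_i\le\Phi$. Summing the last inequality, and using Lemma 4.5 and $a_0=0$, gives

$$T_j+\sum_{k<j}\zeta_k\le Q^2\quad(0\le j\le t),\qquad Q:=\big(\|z^0\|^2+6B\Phi\big)^{1/2}.\tag{5.3}$$

All terms on the left are nonnegative.

Next we claim that, for $k<t$,

$$\zeta_k\ge\tfrac14(D_{k+1}-2Q)_+^2-\tfrac14(D_k-2Q)_+^2.$$

If $D_{k+1}\le2Q$, the right-hand side is zero. Otherwise $a_{k+1}/D_{k+1}\le Q/2$ by (5.3), and Lemma 4.4(c) gives $\zeta_k\ge\frac14\Delta D_k(D_k+D_{k+1}-2Q)$. The two positive parts have difference at most $\Delta D_k$ and sum at most $D_k+D_{k+1}-2Q$, so the claim follows.

Summing the claim and using (5.3), we get $\frac14(D_t-2Q)_+^2\le Q^2$, that is, $D_t\le4Q$. We also have $\sqrt{T_j}\le Q$ for $j\le t$, and $Q^2\ge6B\Phi\ge96R^2$. Hence $B\le8Q$. It follows that $Q^2\le\|z^0\|^2+48\Phi Q$, and so $Q\le M$.

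Since $t$ was arbitrary, the first two bounds in (5.2) hold. The third follows from (4.8) and $R\le M/48$. □

**Theorem 5.2** For every $\mu>m-1$, the sequence $w^k=(x^k,\lambda^k)$ generated by the algorithm converges to a point of $\mathcal W^*$.

*Proof.* Let $\eta_k=\max_i|\Delta\nu_i^k|$. If $D_k\equiv0$, then $\eta_k\equiv0$. Otherwise, by Theorem 5.1, each $\nu_i^k$ is eventually a quotient of two positive, bounded, nondecreasing sequences. In both cases $\sum_k\eta_k<\infty$.

The rest is the usual variable-metric argument (cf. Combettes & Vũ, 2013). For any $w\in\mathcal W^*$, put $U_k=\sum_i\nu_i^k\|u_i^k-u_i\|^2+\|z^k\|^2$. Since $\nu_i^{k+1}\le(1+\eta_k)\nu_i^k$, (4.4) implies

$$U_{k+1}\le(1+\eta_k)U_k-e_k.$$

Thus $U_k$ converges and $\sum_ke_k<\infty$. Consequently $d_i^k$, $\lambda^{k+1}-\tilde\lambda^k$ and $Ax^{k+1}-b$ tend to zero.

By the rank assumption, $x_2^k,\dots,x_m^k$ are bounded, and then so is $x_1^k$. Passing to the limit in (4.2) and (4.3) shows that any cluster point $w^\infty$ satisfies (2.1). For $w=w^\infty$, the limit of $U_k$ is zero. Hence $\lambda^k$ and $x_2^k,\dots,x_m^k$ converge to the corresponding components of $w^\infty$. Finally, $Ax^k\to b$ gives $x_1^k\to x_1^\infty$. □

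## 6. Convergence rate

Let $k_0=\lceil\log_2(2N)\rceil$. We first show that no truncation is needed from iteration $k_0$ on. In the proofs we assume $M>0$; if $M=0$, replace it by a positive number and let that number tend to zero.

Put $g_i^k=\nu_i^kd_i^k$. Adding (4.3) at iteration $k$ with $x_i=x_i^{j+1}$ to (4.3) at iteration $j$ with $x_i=x_i^{k+1}$ gives

$$\big\langle g_i^k-g_i^j+\gamma(y^k-y^j),\ u_i^{k+1}-u_i^{j+1}\big\rangle\le0.\tag{6.1}$$

**Lemma 6.1** For all $i$ and all $k\ge k_0$, we have $\nu_i^k\Delta\rho_i^k\le24M$.

*Proof.* Fix $i$, and suppose that $\|g_i^j\|>12M$ for every $j<k_0$. By (3.3) and (5.2), $\|d_i^j\|>3\max\{\rho_i^j,2M/N\}$. Hence

$$\rho_i^{j+1}\ge\|d_i^j\|-\rho_i^j>2\max\{\rho_i^j,2M/N\}.$$

This gives $\rho_i^{k_0}>2^{k_0}\cdot2M/N\ge4M$, contradicting (5.2). So $\|g_i^j\|\le12M$ for some $j<k_0$.

Let $k\ge k_0$ and $p=u_i^{k+1}-u_i^{j+1}$. Since $\|u_i^k-u_i^{j+1}\|\le2\rho_i^k$ and $\|y^k-y^j\|\le4M$, (6.1) gives

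$$\nu_i^k\|p\|\,(\|p\|-2\rho_i^k)\le\langle g_i^k,p\rangle\le16M\|p\|.$$

Thus $\|u_i^{k+1}\|\le3\rho_i^k+16M/\nu_i^k$, and $\nu_i^k\Delta\rho_i^k\le2D_k+16M\le24M$. □

**Theorem 6.2** Let $\mu>m-1$, let $M$ be given by (5.1), and for $t\ge1$ put

$$\bar w_t=(\bar x_t,\bar\lambda_t)=\frac1t\sum_{k=k_0}^{k_0+t-1}\tilde w^k.$$

Then, for all $w\in\mathcal W$,

$$\mathcal G(\bar w_t,w)\le\frac{\big(M+\|\lambda-\lambda^*\|_{H^{-1}}\big)^2+48M\Phi(x)}{2t}.\tag{6.2}$$

Moreover,

$$0\le\theta(\bar x_t)-\theta(x^*)-(\lambda^*)^{\rm T}(A\bar x_t-b)\le\frac{M^2}t,\qquad\|A\bar x_t-b\|_H\le\frac{2M}t.\tag{6.3}$$

*Proof.* Take $B=24M$, so that $B\ge2D_k$ for all $k$. By Lemmas 6.1 and 4.4(a), $\hat\nu_i^k=\nu_i^k$ for $k\ge k_0$. Sum (4.4), and apply Lemma 4.5 with $\zeta_k\ge0$:

$$\begin{aligned}\sum_{k=k_0}^{k_0+t-1}\big(\mathcal G(\tilde w^k,w)+\tfrac12e_k\big)&\le\tfrac12\big(a_{k_0}+\|\lambda-\lambda^{k_0}\|_{H^{-1}}^2\big)+24M\Phi(x)\\&\le\tfrac12\big(M+\|\lambda-\lambda^*\|_{H^{-1}}\big)^2+24M\Phi(x).\end{aligned}\tag{6.4}$$

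The second step uses (5.2) and the triangle inequality. Convexity of $\mathcal G(\cdot,w)$ now gives (6.2).

For $w=w^*$ the right-hand side of (6.4) is at most $M^2$, which proves the first part of (6.3). The second part follows from (5.2) and the identity $tH(A\bar x_t-b)=\lambda^{k_0}-\lambda^{k_0+t}$. □

**Remark 6.3** Suppose that each $x_i^0$, $i\ge2$, minimizes $\theta_i(x_i)-(\lambda^0)^{\rm T}A_ix_i$ over $\mathcal X_i$. An example is a zero start when the $\theta_i$ are norms. Then (4.3) with $x_i=x_i^0$ gives $\nu_i^k\Delta\rho_i^k\le\|\tilde\lambda^k-\lambda^0\|_{H^{-1}}$. In the proof of Theorem 5.1 this is at most $3B/8$, so the sets $J_k$ are empty and $48$ can be replaced by $16$ in (5.1). In the last proof we may then take $k_0=0$ and $B=8M$. The numerator in (6.2) becomes $\|\lambda-\lambda^0\|_{H^{-1}}^2+16M\Phi(x)$.

We turn to the nonergodic residual of He, Tao & Yuan (2015), measured with the current parameters:

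$$E_k=\sum_i\mu_i^k\|A_i(x_i^{k+1}-x_i^k)\|_H^2+\|\lambda^{k+1}-\lambda^k\|_{H^{-1}}^2.$$

The explicit bound below concerns the best iterate. For the last iterate we obtain only an asymptotic statement.

**Theorem 6.4** For $\mu>m-1$ and $t\ge1$,

$$\min_{k_0\le k<k_0+t}E_k\le\frac{6M^2}{(1-\gamma^2)t}.$$

Furthermore, $E_t=o(1/t)$ as $t\to\infty$.

*Proof.* Put $c^k=\Delta z^k$, so that $E_k=\sum_i\|g_i^k\|^2/\nu_i^k+\|c^k\|^2$. Since $c^k=y^k-z^k+s^k$, (3.4) gives $E_k\le3e_k/(1-\gamma^2)$. By (6.4) with $w=w^*$, $\sum_{k\ge k_0}e_k\le2M^2$. This proves the first assertion and shows that $\sum_kE_k<\infty$.

Apply (6.1) to the iterations $k+1$ and $k$, sum over $i$, and add the analogous consequence of (4.2). Since $\Delta y^k=c^{k+1}-\Delta s^k$, the result is

$$\sum_i\langle\Delta g_i^k,g_i^{k+1}\rangle/\nu_i^{k+1}+\langle c^{k+1}-\Delta s^k,\Delta c^k\rangle\le0.$$

Let $\xi=(\sum_i\|\Delta g_i^k\|^2/\nu_i^{k+1})^{1/2}$, and note that $|1/\nu_i^{k+1}-1/\nu_i^k|\le\eta_k/\nu_i^k$. Completing squares gives

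$$E_{k+1}\le(1+\eta_k)E_k+\|\Delta s^k\|^2-\xi^2.$$

From $s^k=\gamma\sum_ig_i^k/\nu_i^k$ and (3.4) we get $\|\Delta s^k\|\le\gamma(\xi+\eta_k\sqrt{E_k})$. Maximizing over $\xi$ yields

$$E_{k+1}\le\Big(1+\eta_k+\frac{\eta_k^2}{1-\gamma^2}\Big)E_k.$$

The product $P$ of all these factors is finite. Hence $\frac t2E_t\le P\sum_{k\ge t/2}E_k\to0$. □

## 7. Comparison with prescribed parameters

Let $\mathcal P_m$ be the class of problems (1.1) with $0\in\mathcal X_i$ for $i\ge2$ that have a saddle point satisfying

$$\sum_{i=2}^m\|A_ix_i^*\|\le1,\qquad\|\lambda^*\|\le1.$$

All methods below start from zero. We measure accuracy by

$$\operatorname{err}(x)=\max\{|\theta(x)-\theta(x^*)|,\ \|Ax-b\|\}.$$

**Theorem 7.1** (a) Let $\mu=2N$ and $H=\beta I$ with $\beta=1/(68\log_2(6N))$. On every problem in $\mathcal P_m$, the algorithm of Section 3 satisfies

$$\operatorname{err}(\bar x_t)\le\frac{544\log_2(6N)}t.$$

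(b) Let $t\ge1$, $\beta>0$ and positive numbers $\mu_i^k$ be given, with

$$\sum_{k<t}\sum_i1/\mu_i^k\le2t.\tag{7.1}$$

Then $\mathcal P_m$ contains a problem with $l=1$, $A_1=\dots=A_m=1$ and $b=0$ on which scheme (1.2) with $H=\beta$ satisfies

$$\operatorname{err}(x)\ge\frac{\sqrt{N/8}}t\qquad\text{for all }x\in\operatorname{conv}\{x^1,\dots,x^t\}.$$

*Proof.* (a) At $x^*$ we have $R\le\sqrt{2\beta}$. By (1.4), $48\Phi(x^*)\le\beta^{-1/2}$, and hence $M\le2\beta^{-1/2}$. Now (6.3) gives $\|A\bar x_t-b\|\le4/(\beta t)$ and $|\theta(\bar x_t)-\theta(x^*)|\le8/(\beta t)$.

(b) We give two problems. In both, every block not mentioned has $\mathcal X_i=\{0\}$ and $\theta_i=0$.

By (7.1), some $j\ge2$ satisfies $\sum_{k<t}1/\mu_j^k\le2t/N$. Take $\mathcal X_1=\mathcal X_j=\Re$, $\theta_1=0$ and $\theta_j(x_j)=\epsilon|x_j-1|$, where $\epsilon=\beta N/(4t)$. A saddle point has $x_j^*=1$, $x_1^*=-1$ and $\lambda^*=0$. Steps (1.2a) and (1.2b) give $\tilde\lambda^k=0$, so $|x_j^{k+1}-x_j^k|\le\epsilon/(\beta\mu_j^k)$. Thus $x_j^k\le1/2$ for $k\le t$, and the error on the convex hull is at least $\epsilon/2=\beta N/(8t)$.

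For the second problem, take $\theta_1(x_1)=x_1$ and $\mathcal X_1=[-1/(\beta t),\infty)$. Then $x^*=0$ and $\lambda^*=1$. Here

$$x_1^{k+1}=\max\{-1/(\beta t),\ (\lambda^k-1)/\beta\}.$$

Induction gives $\lambda^k=k/t$ and $x_1^{k+1}=-1/(\beta t)$ for $k<t$. The error on the convex hull is therefore $1/(\beta t)$.

The larger of the two lower bounds is at least their geometric mean, which is $\sqrt{N/8}/t$. □

**Remark 7.2** Condition (7.1) covers every constant choice of $\mu_2,\dots,\mu_m$ that converges for all problems with these matrices. To see this, use the standard example $\mathcal X_1=\{0\}$, $\mathcal X_i=\Re$, $\theta_i=0$ (cf. He, Ma & Yuan, 2020), and put $\sigma=\sum_i1/\mu_i$. The recursion for $(\sum_ix_i^k,\lambda^k)$ has characteristic polynomial $s^2-2(1-\sigma)s+1-\sigma$. This has a root $s\le-1$ whenever $\sigma\ge4/3$.

**Remark 7.3** Suppose that the $\mu_i^k$ may depend on the problem in any way, subject to (7.1), while $\beta$ is fixed in advance. The proof of (b) with $\epsilon=\beta/(4t)$ still gives the lower bound $1/(\sqrt8\,t)$. So the bound in (a) is within a factor $O(\log m)$ of the best that any such rule can achieve.

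## 8. Conclusions

The polynomial dependence on the number of blocks in the method of He, Tao and Yuan cannot be removed by choosing convergent parameters in advance. When the initial distance is measured by the sum of the block distances, it becomes logarithmic once the parameters follow the distances already travelled. The resulting method converges under the same assumptions, solves one subproblem per block and iteration, and needs neither a correction step nor a restart. We have not determined whether the logarithmic factor is necessary, whether the explicit residual bound holds for the last iterate, or whether the adaptive rule converges for $3(m-1)/4<\mu\le m-1$.
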